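# Offline Neural Contextual Bandits: A Counterexample, a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen-Tang, Gupta, Nguyen and Venkatesh (2022) state that their algorithm NeuraLCB has sub-optimality $\tilde O(\kappa\sqrt{\tilde d/n})$ for every bounded reward function. Here $n$ is the sample size, $\kappa$ measures coverage of the optimal policy, and $\tilde d$ is an effective dimension. This theorem is false, so it has no proof, simple or otherwise. We show that no learner satisfies the stated bound, and that NeuraLCB can have constant sub-optimality even when the reward function has kernel norm at most one. We then prove a corrected theorem under the original assumptions. It changes one line of the algorithm and adds to the bound a term for the norm of the reward function. It keeps the single pass over adaptively collected data and the square-root dependence on $\tilde d$. Its proof is a short potential argument that uses no confidence sets.

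## 1 Introduction

In offline policy learning (OPL), a policy must be chosen from logged data alone. Nguyen-Tang et al. (2022), henceforth NGNV, study OPL for contextual bandits with wide neural networks. Their main theorem addresses three difficulties, which we take in turn.

**Distributional shift.** The logged actions may depend on the past and need only cover the optimal policy. We keep this assumption. We handle the shift through a penalty in the training loss, after which it costs one application of Cauchy–Schwarz.

**Optimization.** NeuraLCB takes one gradient step per sample. Its loss applies the full ridge penalty to every sample, and the resulting bias does not vanish as data accumulate. We use a preconditioned step instead.

**Generalization.** The bound of NGNV does not depend on the reward function. However, bounded rewards on the observed contexts say nothing about rewards elsewhere, so some measure of regularity has to enter.

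Our contributions are as follows.

- First, we refute the main theorem of NGNV for every learner (Theorem 4.2) and locate the faulty step in its proof.
- Second, we show that adding a reward norm to the bound and retuning the confidence parameters does not rescue NeuraLCB (Proposition 4.3).
- Third, we prove the claimed rate, with the reward norm included, for a modified algorithm (Theorem 4.4). This result replaces the original statement and does not imply it.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|v\|_A^2=v^\top Av$ and $\sigma(z)=\max\{z,0\}$. Weights and gradients are flattened into vectors, and $\|\cdot\|$ is the Euclidean norm.

## 2 Background

### 2.1 Stochastic Contextual Bandits

The data are $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t\le n}$. The context $x_t=(x_{t,a})_{a\in[K]}$ has law $\rho$, with $x_{t,a}\in\mathbb R^d$. The action is $a_t\sim\mu(\cdot\mid\mathcal D_{t-1},x_t)$, and the reward is
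$$r_t=h(x_{t,a_t})+\xi_t,\qquad h:\mathbb R^d\to[0,1].$$
The noise $\xi_t$ is $R$-subgaussian given $(\mathcal D_{t-1},x_t,a_t)$. For a policy $\pi$, put
$$\mathrm{SubOpt}(\pi;x)=\max_a h(x_a)-\mathbb E_{a\sim\pi(\cdot|x)}h(x_a),\qquad \mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\mathrm{SubOpt}(\pi;x).$$
An optimal policy is denoted by $\pi^*$.

### 2.2 Overparameterized Neural Networks

The network has width $m$ and depth $L\ge2$:
$$f_W(u)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1u)).$$
Its initialization is independent of the data. For $l<L$ we take $W_l^{(0)}=\mathrm{diag}(\bar W_l,\bar W_l)$, where $\bar W_l$ has independent $N(0,4/m)$ entries. We take $W_L^{(0)}=(w^\top,-w^\top)$, where $w$ has independent $N(0,2/m)$ entries.

Call $u$ *normalized* if $\|u\|=1$ and its two halves are equal. For such inputs, $f_{W^{(0)}}(u)=0$.

## 3 Algorithm

NeuraLCB and our modification share the following loop. Start from $W^{(0)}$ and $\Lambda_0=\lambda I$. For $t=1,\dots,n$, let $\phi^t(u)=\nabla f_{W^{(t-1)}}(u)/\sqrt m$ and perform three steps.

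1. Set $\hat\pi_t(x)=\arg\max_a\{f_{W^{(t-1)}}(x_a)-\beta_{t-1}\|\phi^t(x_a)\|_{\Lambda_{t-1}^{-1}}\}$, breaking ties by a fixed rule.
2. Set $\Lambda_t=\Lambda_{t-1}+\phi^t(x_{t,a_t})\phi^t(x_{t,a_t})^\top$.
3. Update the weights.

The output $\hat\pi$ is drawn uniformly from $\hat\pi_1,\dots,\hat\pi_n$. The expectation in $\mathbb E[\mathrm{SubOpt}(\hat\pi)]$ refers to this draw only.

**The NeuraLCB update** is a gradient step of size $\eta_t$ on
$$\tfrac12(f_W(x_{t,a_t})-r_t)^2+\tfrac{m\lambda}2\|W-W^{(0)}\|^2 .$$

**The modified update** has a parameter $b\in[1,n]$. Put
$$\hat a_t=\hat\pi_t(x_t),\qquad \Gamma_t=\log\det(\Lambda_t/\lambda),\qquad \alpha_t=\sqrt{(b+\Gamma_{t-1})/n}.$$
With the convention $\sigma'(0)=0$, set
$$W^{(t)}=W^{(t-1)}-\frac1m\Lambda_t^{-1}\nabla_W\Big[\tfrac12\big(f_W(x_{t,a_t})-r_t\big)^2+\alpha_t\,\sigma\big(f_W(x_{t,\hat a_t})\big)\Big]_{W=W^{(t-1)}}.\tag{1}$$

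The second term lowers the predicted reward of the action that the current policy prefers. This supplies the pessimism, so one may take $\beta_t=0$. NeuraLCB already maintains $\Lambda_t^{-1}$, so the cost per step is of the same order.

## 4 Generalization Analysis

**Definition 4.1.** Enumerate the $N=nK$ vectors $x_{t,a}$ as $x^{(i)}$. Let $\tilde H^{(1)}_{ij}=\Sigma^{(1)}_{ij}=\langle x^{(i)},x^{(j)}\rangle$ and
$$\Sigma^{(l+1)}_{ij}=2\mathbb E[\sigma(u)\sigma(v)],\qquad \tilde H^{(l+1)}_{ij}=2\tilde H^{(l)}_{ij}\,\mathbb E[\sigma'(u)\sigma'(v)]+\Sigma^{(l+1)}_{ij}.$$
Here $(u,v)$ is centered Gaussian, with covariance the $(i,j)$ block of $\Sigma^{(l)}$. Write $\tilde H=\tilde H^{(L)}$. The neural tangent kernel (NTK) matrix is $H=(\tilde H+\Sigma^{(L)})/2$.

The Schur product theorem gives $0\preceq\Sigma^{(L)}\preceq\tilde H$, and hence $H\preceq\tilde H\preceq2H$. For unit inputs, $\tilde H_{ii}=L$.

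**Assumption 4.1.** The $x^{(i)}$ are normalized, and $H\succeq\lambda_0I$ with $\lambda_0>0$.

**Assumption 4.2.** Each $x_t$ is independent of $\mathcal D_{t-1}$, and $\pi^*(a\mid x_t)\le\kappa\,\mu(a\mid\mathcal D_{t-1},x_t)$ for all $t,a$. In particular, $\kappa\ge1$.

The eigenvalue condition concerns the realized sample. For $n\ge2$ it cannot hold almost surely with a deterministic $\lambda_0$, because two independent contexts are arbitrarily close with positive probability. A guarantee at level $\delta$ therefore means that the probability that the assumptions hold and the bound fails is at most $\delta$.

With $\mathbf h=(h(x^{(i)}))_{i\le N}$, define
$$\gamma=\log\det(I+H/\lambda),\qquad \tilde d=\frac{\gamma}{\log(1+nK/\lambda)},\qquad S=\|\mathbf h\|_{H^{-1}}.$$
If $h$ belongs to the reproducing kernel Hilbert space (RKHS) of the NTK, then $S$ is at most its norm there.

**Claim 4.1 (NGNV, Theorem 4.1).** *Suppose Assumptions 4.1 and 4.2 hold, $\lambda\ge\max\{1,CL\}$, and $m\ge\mathrm{poly}(n,L,K,\lambda^{-1},\lambda_0^{-1},\log(1/\delta))$, where $C$ and $C_3$ denote absolute constants. Run NeuraLCB with*
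$$\beta_t=m^{-1/2}\sqrt{\lambda+C_3^2tL}\,\big(\sqrt{t/\lambda}+\sqrt{nK/\lambda_0}\big)$$
*and $\eta_t=\iota/\sqrt t$, where*
$$\iota^{-1}\ge C\max\big\{n^{2/3}m^{5/6}\lambda^{-1/6}L^{17/6}\log^{1/2}m,\ \ m\lambda^{1/2}\log^{1/2}(nKL^2(10n+4)/\delta)\big\}.$$
*Then with probability at least $1-\delta$,*
$$\sqrt n\,\mathbb E[\mathrm{SubOpt}(\hat\pi)]\le\kappa\sqrt{\gamma+2}+\kappa+\frac2{\sqrt n}+\sqrt{2\log\frac{10n+4}\delta}.\tag{2}$$

**Theorem 4.2.** *Let $K=L=2$ and $d=4$. Let rewards be noiseless and logged actions uniform, so that $\kappa=2$. For every $n$ there is a distribution of normalized contexts under which, almost surely, $H\succ0$ and $\gamma\le\log(1+3n)+1$ for all $\lambda\ge1$. Moreover, for every learner and every $\zeta>0$, there is a $\{0,1\}$-valued $h$ for which*
$$\mathbb E[\mathrm{SubOpt}(\hat\pi)]\ge1/3$$
*with probability at least $1-\zeta$.*

To refute Claim 4.1, take $n=10^4$ and $\delta=0.1$. On this context distribution, (2) promises sub-optimality below $0.15$. The law of $H$ does not depend on $h$, so we can first choose $\lambda_0$ with $\mathbb P(H\succeq\lambda_0I)\ge0.99$, and then any parameters that the claim allows. Theorem 4.2 with $\zeta=0.01$ now gives an instance on which the assumptions hold and (2) fails with probability at least $0.98$. For larger $n$, the same argument defeats any change of constants or of logarithmic factors in $n$.

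The error is in step (d) of the proof of NGNV's Lemma A.1. Their confidence set gives
$$|\langle\nabla f,W^*-W^{(t)}\rangle|\le\beta_t\|\nabla f\|_{\Lambda_t^{-1}},$$
but step (d) uses the bound $\beta_t\|\nabla f\|_{\Lambda_t^{-1}}/\sqrt m$. Restoring the missing factor makes the coefficient of their leading term $\sqrt m\,\beta_n\ge C_3n$, and the result is then vacuous.

Restricting the reward function does not repair the claim.

**Proposition 4.3.** *Fix $n\ge2$, $\lambda\ge1$ and $\nu_1,\dots,\nu_n\in(0,1/(\lambda+2)]$. There is a noiseless instance with normalized contexts, $K=L=2$, $\kappa=18$ and, almost surely,*
$$H\succ0,\qquad S\le1,\qquad\gamma\le2\log(1+3n/2)+1,$$
*with the following property. For all sufficiently large $m$ and any $\beta_t\ge0$, NeuraLCB with $\eta_t=\nu_t/m$ has sub-optimality at least $1/12$ on average over the data and the initialization.*

The steps $\eta_t=\nu/(m\sqrt t)$, with $\nu$ small and $m$ large, are allowed by both Claim 4.1 and Proposition 4.3. So the algorithm needs to change as well as the bound. Our main positive result follows.

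**Theorem 4.4.** *Let $\delta\in(0,1)$ and $\ell=\log(6/\delta)$. Suppose Assumptions 4.1 and 4.2 hold, and*
$$\lambda\ge12(L+1),\qquad 0\le\beta_t\le n^{-1/2},\qquad m\ge\mathrm{poly}(n,K,L,R,\lambda,\lambda_0^{-1},\ell).$$
*With the update (1), with probability at least $1-\delta$,*
$$\sqrt n\,\mathbb E[\mathrm{SubOpt}(\hat\pi)]\le(3\kappa+6R^2)\sqrt{3\gamma+b}+\frac{2\lambda S^2+(10R^2+1)\ell}{\sqrt b}+\sqrt{2\ell}+1 .$$

Appendices A and B prove Theorem 4.4, and Appendix C proves the two negative results. We add three remarks.

*First*, the $\beta_t$ of Claim 4.1 satisfy $\beta_t\le n^{-1/2}$ at polynomial width. Only the weight update has to change.

*Second*, the choice $b=1$ needs no knowledge of $\kappa$, $\tilde d$ or $S$. For constant $R$ it gives $\tilde O((\kappa\sqrt{\tilde d+1}+\lambda S^2)/\sqrt n)$. If a bound $\bar S\ge S$ is known and $b=\lambda\bar S^2+\ell\le n$, the sub-optimality is
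$$\tilde O\Big(\kappa\sqrt{(\tilde d+\lambda\bar S^2+1)/n}\Big).$$
Remark C.1 shows that a term of order $S/\sqrt n$ cannot be avoided in general.

*Finally*, the proof is short because we choose the comparison weights after the run, so that they absorb every linearization error exactly. No error terms depending on $m$ enter the learning argument. We need no confidence set, no self-normalized inequality and no covering argument. Apart from standard inequalities, the only imported results are three estimates for wide networks, stated in Appendix B.1. NGNV import them as well.

## 5 Related Work

**OPL with function approximation.** We know of no earlier refutation, or other proof, of Claim 4.1. The closest neural guarantee that we know is that of Nguyen-Tang and Arora (2023a). Under a norm assumption on the target, they obtain order $\kappa\tilde d/\sqrt n$ for ensembles of two-layer networks trained by batch gradient descent.

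Pessimism through a value penalty is an existing idea. It appears in conservative Q-learning (Kumar et al., 2020) and in the regularized critic of Xie et al. (2021), and it mirrors the optimistic term of Zhang (2022). Nguyen-Tang and Arora (2023b) prove an $n^{-1/2}$ rate for a regularized critic on adaptively collected data, using exact minimization and covering numbers. Zanette et al. (2021) show that avoiding pointwise bonuses can improve the dependence on dimension. We combine such a penalty with a single online pass.

**Neural networks and online learning.** The quantities $\tilde d$ and $S$, and the use of an interpolating parameter, come from Zhou et al. (2020), whose regret bound contains $S$. Deb et al. (2023) show that this regret bound can be linear in the horizon. That concerns the strength of a bound, whereas Theorem 4.2 concerns validity.

Our potential is the usual one for online least squares and the online Newton step (Azoury and Warmuth, 2001; Hazan et al., 2007). The online-to-batch step is due to Cesa-Bianchi et al. (2004), and was used for wide networks by Cao and Gu (2019) and by NGNV. Theorem 4.2 adapts the classical no-free-lunch argument (Shalev-Shwartz and Ben-David, 2014, Chapter 5).

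## 6 Conclusion

The main theorem of NGNV fails for two separate reasons: the bound omits the complexity of the reward function, and the weight update is biased. Once both are corrected, the square-root dependence on the effective dimension holds, and it follows from one potential inequality.

## A Proof of Theorem 4.4

Write
$$f_{t,a}=f_{W^{(t-1)}}(x_{t,a}),\qquad h_{t,a}=h(x_{t,a}),\qquad \phi_{t,a}=\phi^t(x_{t,a}),\qquad \phi_t=\phi_{t,a_t}.$$
Let $\theta_t=\sqrt m(W^{(t)}-W^{(0)})$, $e_t=f_{t,a_t}-h_{t,a_t}$ and $I_t=\mathbf 1\{f_{t,\hat a_t}>0\}$. The update (1) becomes
$$\theta_t=\theta_{t-1}-\Lambda_t^{-1}g_t,\qquad g_t=(e_t-\xi_t)\phi_t+\alpha_tI_t\phi_{t,\hat a_t}.\tag{3}$$

The first lemma collects what we need about the network.

**Lemma A.1.** *Fix $N$ normalized inputs, $B\ge1$ and $\epsilon,\delta'\in(0,1)$. Let $m\ge\mathrm{poly}(N,L,B,1/\epsilon,\log(1/\delta'))$. With probability at least $1-\delta'$, for all $i,j$ and all $W,W'$ within distance $B/\sqrt m$ of $W^{(0)}$,*
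$$|f_W(x^{(i)})-\langle\nabla f_W(x^{(i)}),W-W^{(0)}\rangle|\le\epsilon,$$
$$|m^{-1}\langle\nabla f_W(x^{(i)}),\nabla f_{W'}(x^{(j)})\rangle-\tilde H_{ij}|\le\epsilon.$$

We apply it conditionally on the contexts, with $\delta'=\delta/6$ and
$$\epsilon=\frac{\min\{1,\lambda_0\}}{2N\lambda},\qquad B=n(4+\bar\xi),\qquad \bar\xi=R\sqrt{2\log(12n/\delta)}.$$
Let $\mathcal E$ be the event that the assumptions hold, the conclusion of Lemma A.1 holds, and $\max_t|\xi_t|\le\bar\xi$. By the subgaussian tail bound, the last condition fails with probability at most $\delta/6$.

**Lemma A.2.** *On $\mathcal E$, we have $\|\phi_{t,a}\|^2\le\lambda/12$ for all $t,a$, and $\Gamma_n\le3\gamma$. Moreover, there is a vector $\theta^*$ with $\lambda\|\theta^*\|^2\le4\lambda S^2+1$ and*
$$\langle\phi_{t,a},\theta_{t-1}-\theta^*\rangle=f_{t,a}-h_{t,a}\qquad\text{for all }t,a.\tag{4}$$

The vector $\theta^*$ depends on the whole run. This is harmless, because it appears only in deterministic inequalities. Define
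$$V_t=\|\theta_t-\theta^*\|^2_{\Lambda_t},\qquad w_t=\|\phi_t\|^2_{\Lambda_t^{-1}},\qquad s_t=\mathrm{SubOpt}(\hat\pi_t;x_t),$$
$$y_{t,a}=\min\{1,|f_{t,a}-h_{t,a}|\},\qquad q_t=\sum_a\mu(a\mid\mathcal D_{t-1},x_t)\,y_{t,a}^2,$$
$$Z_t=\big(2\xi_te_t-\tfrac14e_t^2\big)+3w_t(\xi_t^2-2R^2)+\tfrac14\big(q_t-2y_{t,a_t}^2\big).$$
The determinant lemma gives $1-w_t=\det\Lambda_{t-1}/\det\Lambda_t$. Hence $0\le w_t<1$ and $w_t\le\Gamma_t-\Gamma_{t-1}$.

The next lemma is the core of the argument.

**Lemma A.3.** *On $\mathcal E$, for every $t$,*
$$2\alpha_t(s_t-\beta_{t-1})\le V_{t-1}-V_t+6(\kappa\alpha_t^2+R^2w_t)+Z_t .$$

**Lemma A.4.** *Let $c_t=\alpha_1/\alpha_t$. With probability at least $1-\delta/2$,*
$$\sum_tc_tZ_t\le(20R^2+\tfrac12)\ell .$$

**Proof of Theorem 4.4.** Work on $\mathcal E$ and on the event of Lemma A.4. The $c_t$ are nonincreasing, $c_1=1$ and $V_t\ge0$. Therefore
$$\sum_tc_t(V_{t-1}-V_t)\le V_0\le4\lambda S^2+1.$$
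Multiply Lemma A.3 by $c_t$, sum over $t$, and divide by $2\alpha_1$. Using $\ell\ge1$, we get
$$\sum_ts_t\le\sqrt n+\frac{2\lambda S^2+(10R^2+1)\ell}{\alpha_1}+3\sum_t\Big(\kappa\alpha_t+\frac{R^2w_t}{\alpha_t}\Big).$$

We have $\alpha_1=\sqrt{b/n}$ and $\alpha_t\le\sqrt{(b+3\gamma)/n}$. Also
$$\Gamma_t-\Gamma_{t-1}=\log(1+\|\phi_t\|^2_{\Lambda_{t-1}^{-1}})\le1\le b,$$
so $\alpha_t\ge\sqrt{\Gamma_t/n}$. Consequently,
$$\sum_t\frac{w_t}{\alpha_t}\le\sqrt n\sum_t\frac{\Gamma_t-\Gamma_{t-1}}{\sqrt{\Gamma_t}}\le2\sqrt{n\Gamma_n}\le2\sqrt{n(b+3\gamma)}.$$

Finally, $x_t$ is independent of $(W^{(0)},\mathcal D_{t-1})$, which determines $\hat\pi_t$. Thus $\mathrm{SubOpt}(\hat\pi_t)-s_t$ is a martingale difference in $[-1,1]$. By Azuma's inequality, with probability at least $1-\delta/6$,
$$n\,\mathbb E[\mathrm{SubOpt}(\hat\pi)]\le\sum_ts_t+\sqrt{2n\ell}.$$
Combine these bounds and divide by $\sqrt n$. The failure probabilities sum to $\delta$. ∎

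## B Proof of Lemmas in Section A

### B.1 Proof of Lemma A.1

We use the following published estimates, in which $c$ and $C$ are absolute constants.

**(i)** (Arora et al., 2019, Theorem 3.1.) Let $F(z)=\hat W_Lg_{L-1}$, where $g_0=z$ and $g_l=\sqrt{2/m'}\,\sigma(\hat W_lg_{l-1})\in\mathbb R^{m'}$, and all weights are independent $N(0,1)$. Let $m'\ge CL^6\epsilon^{-4}\log(L/\delta')$. For two fixed unit inputs, with probability at least $1-\delta'$, the inner product of the weight gradients of $F$ is within $L\epsilon$ of the corresponding entry of $\tilde H$.

**(ii), (iii)** (Cao and Gu, 2019, Lemma 4.1, and Allen-Zhu et al., 2019, Theorem 5, as stated for the present initialization by Zhou et al., 2020, Appendix B.) Suppose
$$C(mL)^{-3/2}\log^{3/2}(NL^2/\delta')\le\omega\le cL^{-6}\log^{-3}m.$$
With probability at least $1-\delta'$, for all $\|W-W^{(0)}\|\le\omega$ and each of the $N$ inputs $u$,
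$$|f_W(u)-f_{W^{(0)}}(u)-\langle\nabla f_W(u),W-W^{(0)}\rangle|\le C\omega^{4/3}L^3\sqrt{m\log m},$$
$$\|\nabla f_W(u)-\nabla f_{W^{(0)}}(u)\|\le C\omega^{1/3}L^3\sqrt{\log m}\,\|\nabla f_{W^{(0)}}(u)\|.$$

To apply (i), write $u=(z,z)/\sqrt2$, $m'=m/2$, $\bar W_l=\sqrt{2/m'}\,\hat W_l$ and $w^\top=\hat W_L/\sqrt{m'}$. With $J_l=\nabla_{\hat W_l}F(z)$, the chain rule gives, at initialization,
$$\frac{\nabla_{W_l}f(u)}{\sqrt m}=\frac12\begin{pmatrix}J_l&J_l\\-J_l&-J_l\end{pmatrix}\quad(l<L),\qquad\frac{\nabla_{W_L}f(u)}{\sqrt m}=\frac{(J_L,J_L)}{\sqrt2}.$$
So $\nabla f_{W^{(0)}}/\sqrt m$ and $\nabla F$ have the same Gram matrix. In particular, the limiting matrix for this initialization is $\tilde H$ rather than $H$.

By (i) and a union bound, the second inequality of the lemma holds at $W=W'=W^{(0)}$ with error $\epsilon/2$. Now take $\omega=B/\sqrt m$. The error in (ii) and the relative error in (iii) are both at most $\mathrm{poly}(B,L)\,m^{-1/6}\sqrt{\log m}$. Since $f_{W^{(0)}}(u)=0$ and $\tilde H_{ii}=L$, both conclusions follow at polynomial width. ∎

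### B.2 Proof of Lemma A.2

Put $\epsilon_{t,a}=\langle\phi_{t,a},\theta_{t-1}\rangle-f_{t,a}$. We first show by induction that $\|\theta_t\|\le B$, starting from $\theta_0=0$.

Suppose this holds before time $t$. For $j\le t$, Lemma A.1 gives $|\epsilon_{j,a}|\le\epsilon$ and $\|\phi_{j,a}\|^2\le L+1\le\lambda/12$. Hence $\Gamma_j\le j$ and $\alpha_j\le2$. Multiplying (3) by $\Lambda_j$ gives
$$\Lambda_j\theta_j-\Lambda_{j-1}\theta_{j-1}=(r_j+\epsilon_{j,a_j})\phi_j-\alpha_jI_j\phi_{j,\hat a_j}.$$
The right side has norm at most $(4+\bar\xi)\sqrt\lambda$. Summing over $j\le t$ and using $\Lambda_t\succeq\lambda I$ yields $\|\theta_t\|\le B$.

Let $G$ be the Gram matrix of all $N$ vectors $\phi_{t,a}$. Lemma A.1 gives $\|G-\tilde H\|_{\rm op}\le N\epsilon\le\lambda_0/2$, so
$$H/2\preceq G\preceq3H.$$
The Gram matrix of $\phi_1,\dots,\phi_n$ is a principal submatrix of $G$. Therefore
$$\Gamma_n\le\log\det(I+G/\lambda)\le\log\det(I+3H/\lambda)\le3\gamma.$$

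Since $G$ is invertible, the equations $\langle\phi_{t,a},\theta^*\rangle=h_{t,a}+\epsilon_{t,a}$ have a solution, and they are exactly (4). With $\boldsymbol\epsilon=(\epsilon_{t,a})$, the solution of least norm satisfies
$$\|\theta^*\|^2=\|\mathbf h+\boldsymbol\epsilon\|^2_{G^{-1}}\le4S^2+4N\epsilon^2/\lambda_0\le4S^2+1/\lambda.\qquad∎$$

### B.3 Proof of Lemma A.3

Put $\hat e_t=I_t(f_{t,\hat a_t}-h_{t,\hat a_t})$. By (4),
$$\|\theta_{t-1}-\theta^*\|^2_{\Lambda_t}=V_{t-1}+e_t^2,\qquad\langle g_t,\theta_{t-1}-\theta^*\rangle=(e_t-\xi_t)e_t+\alpha_t\hat e_t.$$
Expanding the square in (3) therefore gives
$$V_t=V_{t-1}-e_t^2+2\xi_te_t-2\alpha_t\hat e_t+\|g_t\|^2_{\Lambda_t^{-1}}.$$
The vector $g_t$ is a sum of three terms, and $\|\phi_{t,a}\|^2_{\Lambda_t^{-1}}\le1/12$. So the last term is at most $\frac14e_t^2+3w_t\xi_t^2+\frac14\alpha_t^2$, and
$$2\alpha_t\hat e_t\le V_{t-1}-V_t-\tfrac34e_t^2+2\xi_te_t+3w_t\xi_t^2+\tfrac14\alpha_t^2.\tag{5}$$

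For any action $a$, the definition of $\hat a_t$ gives $f_{t,a}\le f_{t,\hat a_t}+\beta_{t-1}$. Since $0\le h\le1$,
$$\begin{aligned}h_{t,a}-h_{t,\hat a_t}&=[h_{t,a}-\sigma(f_{t,a})]+[\sigma(f_{t,a})-\sigma(f_{t,\hat a_t})]+[\sigma(f_{t,\hat a_t})-h_{t,\hat a_t}]\\&\le y_{t,a}+\beta_{t-1}+\hat e_t.\end{aligned}$$
Average over $a\sim\pi^*(\cdot\mid x_t)$. By Cauchy–Schwarz and Assumption 4.2, the average of $y_{t,a}$ is at most $\sqrt{\kappa q_t}$. Hence
$$2\alpha_t(s_t-\beta_{t-1})\le2\alpha_t\hat e_t+2\alpha_t\sqrt{\kappa q_t}\le2\alpha_t\hat e_t+\tfrac14q_t+4\kappa\alpha_t^2.$$
Substitute (5), and use $y_{t,a_t}^2\le e_t^2$ and $\kappa\ge1$. ∎

### B.4 Proof of Lemma A.4

Suppose an adapted sequence satisfies $\mathbb E[e^{X_t}\mid W^{(0)},\mathcal D_{t-1}]\le1$. Then Markov's inequality gives $\sum_tX_t\le\ell$ with probability at least $1-\delta/6$. We apply this to each of the three parts of $Z_t$. The weight $c_t\in(0,1]$ is determined before round $t$. If $R=0$, the first two parts are nonpositive and need no argument.

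1. Take $X_t=c_t(2\xi_te_t-e_t^2/4)/(8R^2)$. Given the past and $(x_t,a_t)$, subgaussianity yields
$$\mathbb Ee^{X_t}\le\exp\big((c_t^2-c_t)e_t^2/(32R^2)\big)\le1.$$

2. Take $X_t=v(\xi_t^2/(4R^2)-1/2)$, where $v=c_tw_t\in[0,1]$. Under the same conditioning, with an independent standard Gaussian $g$,
$$\mathbb Ee^{v\xi_t^2/(4R^2)}=\mathbb Ee^{g\xi_t\sqrt{v/2}/R}\le\mathbb Ee^{vg^2/4}=(1-v/2)^{-1/2}\le e^{v/2}.$$

3. Take $X_t=c_t(q_t/2-y_{t,a_t}^2)$. We have $e^{-v}\le1-v/2$ on $[0,1]$. So, given the past and $x_t$,
$$\mathbb Ee^{-c_ty_{t,a_t}^2}\le1-c_tq_t/2\le e^{-c_tq_t/2}.$$

The three parts of $\sum_tc_tZ_t$ are thus at most $8R^2\ell$, $12R^2\ell$ and $\ell/2$, respectively. ∎

## C Proofs of the Negative Results

Let $L=K=2$. For unit inputs at angle $\omega$, the entry of $H$ is
$$k(\omega)=\frac{2\sin\omega+3(\pi-\omega)\cos\omega}{2\pi}.$$
Thus $k(0)=3/2$, $k(\pi/2)=1/\pi$ and $k(\pi)=0$. The entry of $\tilde H$ is also continuous in $\omega$. It equals $2$ at $\omega=0$ and $0$ at $\omega=\pi$.

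We have $H=\Sigma^{(2)}+H^\infty$, where $H^\infty_{ij}=\langle x^{(i)},x^{(j)}\rangle\,\mathbb E[\sigma'(u)\sigma'(v)]$. The matrix $H^\infty$ is positive definite when no two inputs are parallel (Du et al., 2019, Theorem 3.1). In that case $H\succ0$ too.

Both constructions use a uniform variable $U\in[0,1)$, a small $\tau\in(0,1)$, and the normalized vectors
$$v(s)=(\cos s,\sin s,\cos s,\sin s)/\sqrt2 .$$

### C.1 Proof of Theorem 4.2

Let $x_a=v(\tau(U+a-1))$ for $a=1,2$. Almost surely no two sampled vectors are parallel, so $H\succ0$. As $\tau\to0$, $H$ tends uniformly to $\frac32\mathbf 1\mathbf 1^\top$. Fix $\tau$ so small that $\log\det(I+H)\le\log(1+3n)+1$ for every sample. This bounds $\gamma$ for all $\lambda\ge1$.

Divide $[0,1)$ into $M\ge\max\{6n,36/\zeta\}$ equal cells. For $z\in\{1,2\}^M$, define $h_z(x_a)=\mathbf 1\{a=z_j\}$ when $U$ lies in cell $j$, and let $h_z=0$ elsewhere.

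Draw $z$ uniformly. Condition on the data and on the learner's randomness, leaving out its final draw from a mixture. Let $p_j(a)$ be the probability that the output policy does not choose $a$, given that $U$ lies in cell $j$. Then
$$p_j(1)+p_j(2)=1,\qquad\mathbb E[\mathrm{SubOpt}(\hat\pi)]=\frac1M\sum_jp_j(z_j).$$

At least $5M/6$ cells contain no sample, and their labels $z_j$ are still independent and uniform. Their contribution to the right side has mean at least $5/12$ and variance at most $1/(4M)$. By Chebyshev's inequality, it is below $1/3$ with probability at most $36/M\le\zeta$. This bound holds on average over $z$, so it holds for some fixed $z$. ∎

**Remark C.1.** The failure does not depend on $\lambda_0$ being small. Replace the cells by $M$ equally likely contexts made of $2M$ orthogonal normalized vectors in $\mathbb R^{4M}$. The lower bound of $1/3$ is unchanged. With probability at least $1-n^2/M$ no context repeats, and then
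$$H=(\tfrac32-\tfrac1\pi)I+\tfrac1\pi\mathbf 1\mathbf 1^\top\succeq I,\qquad S^2\le n,\qquad\gamma\le\operatorname{tr}H/\lambda=3n/\lambda.$$
For $\lambda\ge300$ and large $n$, (2) promises sub-optimality below $1/4$. Hence a correction of the form $cS/\sqrt n$ to that guarantee requires $c\ge1/12$.

### C.2 Proof of Proposition 4.3

*The instance.* Let $x_1=v(\tau U)$ and $x_2=v(\pi+\tau(U+1))$. Log action 1 with probability $1/18$, independently in each round. On the support of the contexts, let
$$h(u)=\tfrac12k(\angle(u,v(0)))+\tfrac14k(\angle(u,v(\pi))),$$
and let $h=0$ elsewhere. The displayed function has squared RKHS norm $15/32$, so $S\le1$.

As $\tau\to0$, the rewards of the two actions tend uniformly to $h_1=3/4$ and $h_2=3/8$. Also, $H$ tends to a block-diagonal matrix with two blocks $\frac32\mathbf 1\mathbf 1^\top$ of size $n$. This gives the stated properties of the instance for small $\tau$.

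*The wide limit.* In the notation of Appendix A, NeuraLCB performs
$$\theta_t=(1-\lambda\nu_t)\theta_{t-1}-\nu_t(f_{t,a_t}-r_t)\phi_t.\tag{6}$$
Apply Lemma A.1 with $B=2^{n+1}$ and $\delta'=\epsilon$, which is possible for all large $m$. On its event, induction gives $\|\theta_t\|\le2\|\theta_{t-1}\|+2$, so all iterates have norm at most $B$.

Keep $n$, $\lambda$ and the $\nu_t$ fixed, and let $\epsilon,\tau\to0$. Uniformly on this event,
$$\langle\phi_{t,a},\phi_{t',a'}\rangle\to2\cdot\mathbf 1\{a=a'\},\qquad f_{t,a}-\langle\phi_{t,a},\theta_{t-1}\rangle\to0.$$
Take inner products in (6) and use induction. This shows that $f_{t+1,a}\to F_t(a)$, where $F_0=0$ and
$$F_t(a)=(1-\lambda\nu_t)F_{t-1}(a)+2\nu_t\mathbf 1\{a_t=a\}\,(h_a-F_{t-1}(a)).$$
Let $N_t(a)$ count the uses of action $a$ up to time $t$. By the Woodbury identity, the squared bonus is a continuous function of the Gram matrix, so
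$$\|\phi_{t+1,a}\|^2_{\Lambda_t^{-1}}\to\frac2{\lambda+2N_t(a)}.$$

*The limit prefers the wrong action.* Each $F_t(a)$ is a convex combination of $F_{t-1}(a)$ and either $0$ or $2h_a/(\lambda+2)$. Hence $0\le F_t(a)\le\frac23h_a$. It follows that $h_2-F_t(2)\ge1/8$ and $h_1-F_t(1)\le3/4$. Unrolling the recursion gives
$$F_t(2)-F_t(1)\ge\sum_{i\le t}\omega_{i,t}\Big(\frac18-\frac78\mathbf 1\{a_i=1\}\Big),\qquad\omega_{i,t}=2\nu_i\prod_{j=i+1}^t(1-\lambda\nu_j)>0.$$

Fix $t\ge1$. The weights are deterministic, so Markov's inequality shows that the sum is nonpositive with probability at most $7/18$. Likewise, $N_t(1)\ge t/2$ with probability at most $2/18$. Thus, with probability at least $1/2$, action 2 has both a strictly larger limiting prediction and a strictly smaller limiting bonus.

There are finitely many action sequences, so these strict inequalities persist for small $\epsilon$ and $\tau$. When they hold, $\hat\pi_{t+1}(x_{t+1})=2$ for every $\beta_t\ge0$, at a loss of $3/8-o(1)$.

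Since $x_{t+1}$ is independent of $\hat\pi_{t+1}$, the mean of $\mathrm{SubOpt}(\hat\pi_{t+1})$ is at least $3/16-o(1)$. Averaging over the $n$ policies gives at least
$$\frac{n-1}n\cdot\frac3{16}-o(1)\ge\frac3{32}-o(1),$$
which exceeds $1/12$ for small $\epsilon$ and $\tau$. ∎
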